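# AVERAGE COST REGENERATIVE STOPPING PROBLEMS WITH UNSHARED INFORMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite system with a hidden state is operated by a team whose members receive private reports. Any member may stop the system; the stop is announced and the system starts afresh. We prove that, for rational data, the optimal average cost is computable to any accuracy if the reports taken together determine each period's operating cost. This holds even when no single member's reports say anything about that cost. For fixed report alphabets, cycles of length $D^{O(1/\varepsilon)}$ suffice for $\varepsilon$-optimality, where $D$ measures how hard the states are to reach. If the cost is an average of separate accounts, each seen by one member of a team of fixed size, length $D^2\exp(O(\varepsilon^{-2}\log^2(1/\varepsilon)))$ suffices. Two deterioration models show that the first exponent has the right order, and that the second is right up to the logarithms.

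## I. Introduction

Brender [4] and Breiman [3] showed that a system which restarts upon stopping can be optimized by charging each period its cost less $\lambda$, and choosing $\lambda$ so that the resulting stopping problem has value zero. Miller [14] allowed several continue actions and turned this into an algorithm. His motivating example was Kaplan's problem [11] of deciding from cost reports when to investigate a production process. Miller's method needs an observed state and a drift condition which makes long cycles unprofitable.

We ask whether the problem can still be solved when the state is hidden, there is no drift condition, and the reports are divided among several decision makers who cannot pool them. There is then no common posterior distribution to serve as the state. One can always find the best rule which stops within $n$ periods. The difficulty is to know how large $n$ must be.

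In general no computable bound exists. Even for one decision maker, the optimal average cost of a partially observed system cannot be approximated by an algorithm (Madani, Hanks and Condon [13]), although finite memory is nearly optimal (Chatterjee, Saona and Ziliotto [6]). Positive results assume reachability and detectability (Platzman [16]), a Doeblin condition on the posterior (Chatterjee, Lurie, Saona and Ziliotto [5]), or a chance that the state is revealed (Asadi, Chatterjee and Lurie [1]). Even-Dar, Kakade and Mansour [9] use approximate restarts for learning, with the horizon as a parameter. All of these have a single history of observations. With private histories, finite horizon problems are NEXP-complete even if the pooled reports determine the state (Bernstein et al. [2]). We know of no earlier computability theorem for average cost teams with unrestricted hidden dynamics and unshared reports.

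Our main result, Theorem 2, gives such a theorem for finite discrete-time models in which every member may call an announced stop. Let $K$ be the number of members and $M$ the number of joint reports. The following cycle lengths suffice for accuracy $\varepsilon\le 1/2$.

| The operating cost is | Sufficient cycle length |
|---|---|
| determined by the pooled reports | $D^{21M/\varepsilon}$ |
| an average of separately observed accounts | $D^2\exp(O(K\varepsilon^{-2}\log^2(K/\varepsilon)))$ |
| seen in full by one member | $O(D/\varepsilon^2)$ |

The last line is elementary and is included for comparison. Sections IV and V show that the exponential growth in the first two lines is unavoidable, already with two members and one continue action. Propositions 1 and 2 show that computability fails if the costs cannot be estimated without bias from the pooled reports, if some member may not stop, or if stops are not announced.

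The proof of the first line audits the reports at random, at a rate inversely proportional to the age of the cycle. At this rate the expected gain of a cycle telescopes into a product. An audit consists of guessing the joint report and stopping if the guess is wrong, a device borrowed from zero-communication protocols with aborts (Kerenidis et al. [12]). The second line gives each member a budget and rests on Ivanov's crossing inequality [10]. The third uses a cumulative sum test in the manner of Page [15].

## II. Optimal Stopping by a Team

There are finitely many hidden states, and the initial state has distribution $\mu$. Member $k$, $1\le k\le K$, has a finite set of continue actions and a finite set $Y^k$ of reports. Put $Y=Y^1\times\dots\times Y^K$ and $M=|Y|$. If in state $i$ all members continue, with joint action $a$, then with probability $P_{ij}(a,y)$ the next state is $j$ and the joint report is $y\in Y$. Member $k$ sees only $y^k$.

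**Assumption 1.** A continue period with joint report $y$ costs $c(y)\in[0,1]$.

**Assumption 2.** Every member may choose to stop instead of continuing. If anyone does, the period is a stop period and all members are told so. It costs $C(i)\in[0,1]$ in state $i$. This cost need not be observed.

**Assumption 3.** For every state $j$, some fixed sequence of $\ell_j\ge0$ joint continue actions leads from $\mu$ to $j$ with probability $p_j>0$.

Assumption 3 is met by deleting the unreachable states. We call the sequence the *route* to $j$, and set
$$D=\max_j\,(\ell_j+2)/p_j\ \ge 2 .$$
The problem has *separate accounts* if $c(y)=\frac1K\sum_k c^k(y^k)$ with $0\le c^k\le1$.

A *rule* $\sigma$ specifies each member's action as a function of that member's past reports. Let $\tau$ be the number of continue periods before the stop, $T=\tau+1$, and $C$ the total cost of these $T$ periods. The rule has *deadline* $n$ if $\tau\le n$ always. For $0\le\lambda\le1$, the $\lambda$-stopping problem with deadline $n$ has the value
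$$V_n(\lambda)=\min_\sigma\big(E[C]-\lambda E[T]\big),$$
the minimum being over the finitely many rules with deadline $n$. We write $E$ for a start from $\mu$ and $E_i$ for a start from state $i$.

The *gain* in period $t=1,2,\dots$ is $\xi_t=\lambda-c(y_t)$ if $t\le\tau$, and $\xi_t=0$ otherwise. Thus $|\xi_t|\le1$. If $V_n(\lambda)\ge0$, then
$$E\sum_t\xi_t\le1\quad\text{for every rule with deadline } n. \tag{1}$$
Our aim in this section is to deduce from (1) a bound on
$$\Gamma_n(\lambda)=\max_{i,\sigma}E_i\sum_t\xi_t ,$$
where $\sigma$ has deadline $n$. This is the most the team can gain if it may choose the initial state.

Two facts are used repeatedly. First, (1) also holds for a rule selected by a lottery held in advance. Second, if the whole history of the first $u$ periods is fixed and contains no stop, then what the members do afterwards is again a rule, started from a fixed state. We call it a *continuation*.

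**Lemma 1.** Suppose $V_n(\lambda)\ge0$ and let $\theta=1/(2M)$. Every rule $\sigma$ with deadline $n$ satisfies
$$E\exp\Big(\theta\sum_{t=1}^n\xi_t/t\Big)\le3 .$$

*Proof.* For each $t\ge1$ draw in advance, independently, one of the following instructions, to be obeyed after period $t$.

- With probability $1-\frac{1+\theta}{t+1}$: carry on with $\sigma$.
- For each $y\in Y$, with probability $\frac{\theta(1+\lambda-c(y))}{t+1}$: each member $k$ carries on if its report in period $t$ was $y^k$, and otherwise stops.
- With the remaining probability: stop.

These are probabilities, since those of the second kind are nonnegative and total at most $1/(t+1)$. Each outcome of the lottery is a rule with deadline $n$.

Condition on a run of $\sigma$. For $t\le\tau$, instruction $t$ causes no stop with probability
$$1-\frac{1+\theta}{t+1}+\frac{\theta(1+\xi_t)}{t+1}=\frac{t}{t+1}\Big(1+\frac{\theta\xi_t}{t}\Big).$$
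Let $Z_t=\prod_{u\le t}(1+\theta\xi_u/u)$, with $Z_0=1$. The modified rule then collects $\xi_t$ with probability $Z_{t-1}/t$. Its conditional expected gain is therefore
$$\sum_{t=1}^n\frac{\xi_tZ_{t-1}}{t}=\frac{Z_n-1}{\theta}.$$
By (1), $E[Z_n]\le1+\theta\le3/2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $\theta\sum\xi_t/t\le\ln Z_n+\pi^2/24$. Finally $\frac32e^{\pi^2/24}<3$. Q.E.D.

**Lemma 2.** Suppose $V_n(\lambda)\ge0$ and $m+\ell_j\le n$. Every rule started from $j$ satisfies
$$E_j\sum_{t=1}^m\xi_t/t\le8M\ln D .$$

*Proof.* Write $\ell=\ell_j$ and $H_\ell=\sum_{t\le\ell}1/t\le2\ln(\ell+1)$. Starting from $\mu$, follow the route to $j$, discard the reports received on the way, and then use the given rule for at most $m$ continue periods.

With probability $p_j$ the route ends at $j$. In that event the sum in Lemma 1 is at least
$$-H_\ell+\sum_{t\le m}\frac{\xi_t}{t+\ell}\ \ge\ \sum_{t\le m}\frac{\xi_t}{t}-2H_\ell ,$$
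where the $\xi_t$ are the gains of the given rule from $j$. Lemma 1 and Jensen's inequality give
$$E_j\sum_{t\le m}\xi_t/t\le2M\ln(3/p_j)+4\ln(\ell+1)\le2M\ln(3D^2)\le8M\ln D.$$
Q.E.D.

For separate accounts we need two known inequalities. Let $A_s$ be the average of the first $s$ terms of a bounded, nonnegative, stationary sequence, and let $0<\alpha<\beta$.

- The maximal ergodic inequality says that $P(\sup_sA_s>\beta)\le E[A_1]/\beta$.
- Ivanov's inequality ([10]; see also [7]) says that $A_s$ passes from above $\beta$ to below $\alpha$ at least $r$ times with probability at most $(\alpha/\beta)^r$.

For an integer $q\ge2$ set
$$r=\lceil3q\ln(Kq^2)\rceil,\qquad J=2Kqr,\qquad\Phi=(6Kq^2)^J .$$
Let $c^k_t=c^k(y^k_t)$ for $t\le\tau$ and $c^k_t=\lambda$ for $t>\tau$. Then $\xi_t=\lambda-\frac1K\sum_kc^k_t$ for all $t$.

**Lemma 3.** Suppose there are separate accounts, $n>q$, and $\Gamma_n(\lambda)\ge16n/q$. Let $m=\lfloor n/q\rfloor$. There are a state $j$, a rule $\sigma'$, and budgets $f^k(s)$, $1\le s\le m$, such that

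(a) $\frac1K\sum_kf^k(s)\le s(\lambda-4/q)$ for all $s\le m$;

(b) under $\sigma'$ from $j$, with probability at least $6/(q\Phi\sqrt n)$, we have $\sum_{t\le s}c^k_t\le f^k(s)$ for all $k$ and all $s\le m$.

*Proof.* Take a run from the state and rule attaining $\Gamma_n(\lambda)$, and an independent $u$ uniform on $\{0,\dots,n-1\}$. With indices read modulo $n$, the sequences $c^k_{u+1},c^k_{u+2},\dots$ are jointly stationary. Let $A^k_s$ be their averages and $A_s=\frac1K\sum_kA^k_s$. Call the pair (run, $u$) *good* if

1. $A_s\le\lambda-8/q$ for all $s$;
2. for every $k$ and every $e\in\{0,\dots,q-1\}$, the sequence $qA^k_s$ passes from above $e+\frac23$ to below $e+\frac13$ fewer than $r$ times;
3. $u+m\le n$.

Since $0\le E[A_1]\le\lambda-16/q$, the maximal inequality shows that condition 1 has probability at least $8/q$. By Ivanov's inequality, condition 2 fails with probability at most $Kq(1-\frac1{3q})^r\le1/q$. Condition 3 fails with probability at most $1/q$. So a pair is good with probability at least $6/q$.

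We next encode the averages. Let $s_0=1$ and $s_{l+1}=s_l+\lceil s_l/q\rceil$. At most $3q\ln n$ of these times are at most $m$. Also $|A^k_s-A^k_{s_l}|<1/q$ for $s_l\le s<s_{l+1}$. Put $z^k_{-1}=0$, and let $z^k_l$ be whichever of $\lfloor qA^k_{s_l}\rfloor$ and $\lceil qA^k_{s_l}\rceil$ is nearer to $z^k_{l-1}$. The *code* of the pair is the array of all $z^k_l$ with $s_l\le m$.

The sequence $z^k$ moves upward across $[e,e+1]$ only when $qA^k_{s_l}\ge e+1$, and downward across it only when $qA^k_{s_l}\le e$. These moves alternate, the first being upward. By condition 2, the code of a good pair therefore changes value at no more than $J$ of its $G\le3Kq\ln n$ positions. With $x=1/(6Kq)$, the number of such codes is at most
$$\sum_{d\le J}\binom Gd q^d\le(q/x)^J(1+x)^G\le\Phi\sqrt n .$$
Hence some code occurs, together with goodness, with probability at least $6/(q\Phi\sqrt n)$. For that code define
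$$f^k(s)=s(z^k_l+2)/q\qquad(s_l\le s<s_{l+1},\ s\le m).$$
Every pair with this code satisfies $sA^k_s\le f^k(s)\le s(A^k_s+4/q)$. The upper bound and condition 1 give (a).

A good pair has $A_1<\lambda$, so there is no stop in its first $u$ periods. Fix a value of $u$ and a history of those periods for which the conditional probability of being good with the chosen code is at least $6/(q\Phi\sqrt n)$. Its final state $j$ and its continuation $\sigma'$ satisfy (b), by condition 3. Q.E.D.

**Theorem 1.** Let Assumptions 1–3 hold, and let $V_n(\lambda)\ge0$.

(a) If $n\ge2D$, then $\Gamma_n(\lambda)\le(16M\ln D+2)\,n/\ln n$.

(b) If there are separate accounts and $n\ge(q^3\Phi D)^2$, then $\Gamma_n(\lambda)<16n/q$.

(c) If one member's report determines $c(y)$, $n\ge D$, and $V_{2n}(\lambda)\ge0$, then $\Gamma_n(\lambda)\le\sqrt{2Dn}$.

*Proof.* (a) Let $m=\lceil n/2\rceil$, so that $m+\ell_j\le n$ for every $j$. Take $i$ and $\sigma$ attaining $\Gamma_n(\lambda)$. Lemma 2, applied to the continuations at time $u$, gives
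$$\sum_{t\le m}E_i[\xi_{u+t}]/t\le8M\ln D .$$
Sum over $u=0,\dots,n-1$. For $v\le n$ the coefficient of $E_i[\xi_v]$ is $H_{\min(v,m)}$, and for $v>n$ we have $\xi_v=0$. Since $\sum_{v<m}(H_m-H_v)\le m$,
$$H_m\Gamma_n(\lambda)\le(8M\ln D+1)\,n .$$
Now use $H_m\ge\ln(m+1)\ge\frac12\ln n$.

(b) Suppose not, and apply Lemma 3. From $\mu$, follow the route to $j$ and then use $\sigma'$ for at most $m$ continue periods. In addition, each member stops as soon as its own cumulative cost since the end of the route exceeds its budget. This rule has deadline $\ell_j+m\le n$.

On every run the gain is at least $-\ell_j-1$, because all budgets are met before the last continue period and Lemma 3(a) applies. If the route ends at $j$ and the event of Lemma 3(b) occurs, the gain is at least $-\ell_j+4m/q$. By (1),
$$p_j\cdot\frac{6}{q\Phi\sqrt n}\cdot\frac{4m}{q}\le\ell_j+2 .$$
As $m\ge n/(2q)$, this gives $12\sqrt n\le q^3\Phi D$, a contradiction.

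(c) Take $i$ and $\sigma$ attaining $\Gamma=\Gamma_n(\lambda)$, which we may suppose positive, and let $\Xi_t=\xi_1+\dots+\xi_t$. Call $u<n$ *low* if $\Xi_t>\Xi_u$ for $u<t\le n$.

For each integer $h$ with $0\le h<\Xi_n$, the last $u$ with $\Xi_u\le h$ is low and has $\Xi_u>h-1$. These times are distinct, so
$$\sum_{u\text{ low}}(\Xi_n-\Xi_u)\ge\max(\Xi_n,0)^2/2 .$$
By Jensen's inequality there are a time $u$ and a history up to $u$, ending in some state $j$, given which $(\Xi_n-\Xi_u)1\{u\text{ low}\}$ has mean at least $\Gamma^2/(2n)$.

Follow the route to $j$ and then this continuation. The informed member also stops once the gain accumulated in the continuation is negative. This rule has deadline $2n$, and its gain is always at least $-\ell_j-1$. So (1), with $2n$ for $n$, gives $p_j\Gamma^2/(2n)\le\ell_j+2$. Q.E.D.

## III. Regenerative Stopping Problems

Now let the state be redrawn from $\mu$, independently of the past, after every stop. A *policy* $\pi$ specifies each member's action as a function of everything that member has seen, in this cycle and in earlier ones. Let $X_\pi$ be the upper limit of the expected cost per period, and $X^*=\inf_\pi X_\pi$.

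We compare $X^*$ with two finite problems. Let $\lambda_n$ be the least ratio $E[C]/E[T]$ among rules with deadline $n$, so that $V_n(\lambda_n)=0$. Let $w_n$ be the least expected cost of $n$ periods, over all policies and all initial states.

**Lemma 4.** For all $n$ and $n'$, $\ w_n/n\le X^*\le\lambda_{n'}$.

*Proof.* Divide time into blocks of length $n$. Given the whole history before a block, the team uses some policy from some fixed state, so the block has expected cost at least $w_n$. This proves the first inequality, and proves it for randomized policies too.

Since stops are announced, the team can repeat one rule in every cycle. By the renewal reward theorem its average cost is then $E[C]/E[T]$. Q.E.D.

**Lemma 5.** If $V_n(\lambda)\ge0$, then $w_n\ge n\lambda-\Gamma_n(\lambda)-2$.

*Proof.* Call the cost of a period less $\lambda$ its *excess*. Consider $n$ periods of any policy from any state. The periods before the first stop have expected total excess at least $-\Gamma_n(\lambda)$, and that stop has excess at least $-1$.

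If there is such a stop, force a further stop in period $n+1$, which adds excess at most $1$. The periods after the first stop now form complete cycles. Given the past, each of them is generated from $\mu$ by a rule with deadline $n$, and so has nonnegative expected excess. Q.E.D.

**Theorem 2.** Under Assumptions 1–3, $X^*=\lim\lambda_n=\lim w_n/n$. More precisely:

(a) For every $n\ge2$,
$$\frac{w_n}{n}\le X^*\le\lambda_n\le\frac{w_n}{n}+\frac{21M\ln D}{\ln n}.$$

(b) There is an absolute constant $C_0$ such that, with separate accounts and $0<\varepsilon\le1/2$, we have $\lambda_n\le w_n/n+\varepsilon$ whenever
$$n\ge D^2\exp\big(C_0K\varepsilon^{-2}\ln^2(K/\varepsilon)\big).$$

(c) If one member's report determines $c(y)$ and $n\ge D$, then $\lambda_{2n}\le w_n/n+\sqrt{2D/n}+2/n$.

*Proof.* (a) If $n<2D$, the error term exceeds $1$. Otherwise Lemma 5 and Theorem 1(a), with $\lambda=\lambda_n$, give
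$$\lambda_n-\frac{w_n}n\le\frac{16M\ln D+2}{\ln n}+\frac2n\le\frac{21M\ln D}{\ln n}.$$
Lemma 4 gives the other inequalities, and the limits follow.

(b) Take $q=\lceil17/\varepsilon\rceil$. Then $\ln(q^6\Phi^2)=O(K\varepsilon^{-2}\ln^2(K/\varepsilon))$. Lemma 5 and Theorem 1(b) bound the difference by $16/q+2/n\le\varepsilon$.

(c) Use Lemma 5 and Theorem 1(c) with $\lambda=\lambda_{2n}$, noting that $V_n\ge V_{2n}$. Q.E.D.

The next two propositions show what happens without our assumptions. They use the following theorem of Condon and Lipton [8], in the form given in [13]. No algorithm distinguishes the rational probabilistic finite automata which accept some word with probability above $3/4$ from those which accept every word with probability at most $1/4$. By prefixing a letter, we may suppose that the automaton starts in a fixed nonaccepting state.

**Proposition 1.** Fix rational costs $c_1,\dots,c_d\in[0,1]$ and rational distributions $\nu_1,\dots,\nu_d$ on $Y$. In place of Assumption 1, let each continue period have an unobserved kind $e$, drawn together with the next state. The period costs $c_e$, and its report is drawn from $\nu_e$. An algorithm approximating $X^*$ to any accuracy on all such problems with rational data exists if and only if some function $f$ satisfies $\sum_y\nu_e(y)f(y)=c_e$ for all $e$.

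*Proof.* If $f$ exists it can be taken rational. Charging $f(y)$ in place of $c_e$ changes no expected cost. After an affine rescaling of all costs into $[0,1]$, Theorem 2(a) applies.

If $f$ does not exist, there is a rational vector $z$ with $\sum z_e\nu_e=0$ and $\sum z_ec_e\ne0$. Its entries sum to zero. Its normalized positive and negative parts are two mixtures of kinds with the same report distribution and with different mean costs $c^-<c^+$.

Given an automaton, add to its states two more, *good* and *bad*. The continue actions of member 1 are the letters and the action *run*; other members have one continue action. A letter moves the automaton, and sends good and bad to bad. Run sends good and the accepting states to good, and all other states to bad. A continue period ending in good uses the cheaper mixture, and every other continue period uses the dearer one. A stop costs $1$.

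If some word is accepted with probability above $3/4$, playing it and then running forever shows that $X^*\le(3c^-+c^+)/4$. Suppose instead that no word is accepted with probability above $1/4$. The reports are independent of the automaton's moves, and given the reports the actions form a fixed sequence. So each period ends in good with probability at most $1/4$, and $X^*\ge(c^-+3c^+)/4$. Approximating $X^*$ would distinguish the two cases. Q.E.D.

**Proposition 2.** Keep Assumption 1, but suppose either that one member may not stop or that stops are not announced. Then no algorithm approximates $X^*$ with error less than $1/4$, even for two members.

*Proof.* Use the system just constructed, with cost $0$ for a period ending in good and $1$ for any other. Member 2 sees the costs. Member 1 sees nothing, and so plays a fixed sequence of actions. If some word is accepted with probability above $3/4$, then $X^*\le1/4$.

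Suppose no word is accepted with probability above $1/4$. Consider a period which ends a stretch of runs in this sequence, the stretch being extended backward as far as possible. The period can end in good only if the stretch begins in an accepting state, since a restart followed by run leads to bad.

Throughout the maximal stretch of letters just before it, all costs are $1$. Any stops by member 2 during those letters are therefore determined by the earlier history. Given that history, the runs begin either in bad or in the state reached by the automaton on a fixed word. So every period ends in good with probability at most $1/4$, and $X^*\ge3/4$. Q.E.D.

**The Team Regenerative Stopping Algorithm.** The input is a rational problem satisfying Assumptions 1 and 2, and a rational $\varepsilon>0$.

*Step 0.* Delete the unreachable states, find routes by graph search, and compute $D$. Put $n=\lceil D\rceil^{\lceil21M/\varepsilon\rceil}$. Let $\lambda$ be the ratio $E[C]/E[T]$ of any rule with deadline $n$.

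*Step 1.* Find a rule attaining $V_n(\lambda)$. If $V_n(\lambda)=0$, return it. Otherwise replace $\lambda$ by its ratio and repeat Step 1.

**Comments.** Step 1 is the policy iteration variant in [14]. The value of $\lambda$ decreases strictly through a finite set, so the algorithm ends at $\lambda_n$. Repeating the returned rule is $\varepsilon$-optimal by Theorem 2(a). This includes problems in which it is best never to stop. Step 1 may have to enumerate the rules, so we claim computability and not efficiency.

With separate accounts, Theorem 2(a) holds with $M$ replaced by $1$, for any number of members. In Lemma 1 take $\theta=1/2$. After period $t$, a uniformly chosen member $k$ stops with probability $(1-\theta\lambda+\theta c^k_t)/(t+1)$. The rest of the proof is unchanged.

The lower bound in Lemma 4 remains valid if every $n$ periods the members pool their reports and are told the state. Theorem 2 therefore also bounds the value of such periodic meetings.

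## IV. A Reconciliation Model

Both of our lower bounds use the following machine. Fix integers $B\ge4$ and $L\ge1$, and a number $0<\kappa\le1/2$. Put $g_i=(1-\kappa)^{i-1}$ and $h_i=B^{i-1}$.

A new machine has a hidden type, which is $i\le L$ with probability $\kappa g_i$ and $L+1$ with probability $g_{L+1}$. Independently, it is faulty from the start with probability $1/2$, and otherwise sound. In each continue period a sound machine of type $i\le L$ becomes faulty with probability $\omega_i=1/(32Bh_i)$. A sound machine of type $L+1$ stays sound. A fault lasts until the next stop. A continue period is called faulty if the machine is faulty at its end.

There are two members, each with one continue action, and a stop costs $1$. While the machine is sound they receive identical reports, from a process independent of the type and of the time of failure.

For a given rule, let $S(v)$ be the probability that $\tau\ge v$ on a machine which stays sound. Let $S_{i,u}(v)$ be the probability that $\tau\ge v$ given type $i$ and first faulty period $u$. Let $I_i$ be the set of integers in $[16h_i,16h_{i+1})$.

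**The Masking Condition.** For every rule, every $i\le L$ and every $v\in I_i$, with $h=h_i$,
$$\frac1h\sum_{u=v-h}^{v-1}S_{i,u}(v)\ge2S(v)-\frac32S(v-h).$$

Thus recent faults cannot be removed without also stopping many sound machines.

**Lemma 6.** Suppose the masking condition holds. If a rule has deadline $n<16B^L$ and $Q$ is its expected number of faulty periods, then
$$E[T]\le22+513BQ/\kappa .$$

*Proof.* Let $U_i=g_i\sum_{v\in I_i}S(v)$ and $U=\sum_{i\le L}U_i$.

Let $v\in I_i$ and $1\le d<i$. Then $\omega_{i-d}\,v\ge B^{d-1}/2$ and $\kappa g_{i-d}\le2^{d-1}g_i$. So a machine run for $v$ periods is still sound with probability at most
$$\tfrac12g_i\Big(1+\sum_{d\ge1}2^{d-1}e^{-4^{d-1}/2}\Big)\le g_i .$$
The expected number of sound periods is thus at most $15+U$, and $E[T]\le16+U+Q$.

For $u<v$ we have $\omega_iu\le1/2$. So type $i$ with first faulty period $u$ has probability at least $\kappa g_i\omega_i/4$. By the masking condition, period $v$ is a faulty continue period with probability at least
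$$\frac{\kappa g_i}{256B}\Big(S(v)-3\big[S(v-h_i)-S(v)\big]\Big). \tag{2}$$

Since $S$ is nonincreasing, telescoping gives
$$g_i\sum_{v\in I_i}\big[S(v-h_i)-S(v)\big]\le g_ih_iS(15h_i).$$
For $i=1$ the right side is at most $1$. For $i\ge2$ it is at most $U_{i-1}/11$, because $I_{i-1}$ contains every integer in $[4h_i,15h_i]$. Summing (2),
$$Q\ge\frac{\kappa}{256B}\Big(U-3-\frac{3U}{11}\Big)\ge\frac{\kappa}{512B}(U-6).$$
Substitute this in the bound on $E[T]$. Q.E.D.

The following observation will verify the masking condition in both models. For a sequence $y$ of individual reports, let $\tau(y)$ be the value of $\tau$ when both members receive $y$. Let
$$\mathcal E=\{y:\ v-h\le\tau(y)<v\}.$$
On a sound machine, $\mathcal E$ has probability $S(v-h)-S(v)$. If the two members' sequences $y^1,y^2$ agree before period $v-h$, then
$$v-h\le\tau<v\quad\text{implies}\quad y^1\in\mathcal E\ \text{ or }\ y^2\in\mathcal E . \tag{3}$$
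Indeed, the sequence of a member who stops first lies in $\mathcal E$.

**Example 1.** Two departments each record one bit per period, and the firm pays $1$ whenever the records disagree. Member 1 receives a fresh fair bit. Member 2 receives the same bit in a sound period and the opposite bit in a faulty one. Thus $M=4$, and each member's reports are fair coin tosses whatever the machine does.

**Theorem 3.** There is a constant $a>0$ with the following property. For every sufficiently small $\varepsilon$ and every $d\ge\varepsilon^{-2}$, some instance of Example 1 has $D\le d$ and
$$\lambda_n>X^*+\varepsilon\quad\text{for all } n\le d^{a/\varepsilon}.$$

*Proof.* Each member's reports have the same law as on a sound machine. For $u\ge v-h$, (3) therefore gives
$$S_{i,u}(v)\ge S(v-h)-2\big[S(v-h)-S(v)\big],$$
which implies the masking condition. Take $B=4$. By Lemma 6, every rule with deadline $n<16\cdot4^L$ has
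$$\frac{E[C]}{E[T]}\ge\frac{1+Q}{22+2052Q/\kappa}\ge\frac{\kappa}{2052}.$$
A sound machine of type $L+1$ runs forever at no cost. So $w_n=0$ for all $n$, and $X^*=0$ by Theorem 2.

Take $\kappa=2053\varepsilon$ and $L=\lfloor\ln d/(4\kappa)\rfloor$. With empty routes,
$$D\le\frac{4}{\kappa(1-\kappa)^L}\le\frac4\kappa e^{2\kappa L}\le\frac{\sqrt d}{\varepsilon}\le d .$$
Finally $16\cdot4^L>d^{1/(4\kappa)}$. Q.E.D.

So for fixed report alphabets, the exponent in Theorem 2(a) cannot be improved by more than a constant factor.

## V. Markov Deterioration with Separate Accounts

With separate accounts, a fault must raise somebody's own costs. It can be hidden only if costs also shift harmlessly from one account to the other, on every time scale.

**Example 2.** Take the machine of Section IV with $\kappa=1/2$. Add to its state a vector $b\in\{-1,1\}^L$, initially uniform. In each continue period, coordinate $i$ changes sign with probability $\rho_i=1/(2h_i)$, independently of everything else.

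In a sound period both members receive the new value of $b$. In a faulty period of a machine of type $i$, they receive it with coordinate $\min(i,L)$ replaced by $+1$ for member 1 and by $-1$ for member 2. With empty routes, $D\le4^{L+1}$.

Put $R=\lceil65\sqrt{BL}\,\rceil$ and $\gamma=1/(8R)$. For a report with coordinate sum $x$, let $\bar x$ be the point of $[-R,R]$ nearest to $x$, and let $o$ be the indicator of $|x|>R$. Each member's account is computed from its own report:
$$c^1=\tfrac12+\gamma(\bar x+2o),\qquad c^2=\tfrac12+\gamma(-\bar x+2o).$$
Both lie in $[0,1]$. A sound period costs $\frac12+2\gamma o$. In a faulty period the first member's sum exceeds the second's by $2$, so the period costs at least $\frac12+\gamma$.

**Theorem 4.** For every integer $p\ge1$ there is a constant $a_p>0$ with the following property. For every sufficiently small $\varepsilon$, some instance of Example 2 has
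$$\lambda_n>X^*+\varepsilon\quad\text{for all } n\le D^p\exp(a_p/\varepsilon^2).$$

*Proof.* We first verify the masking condition. Fix $i\le L$ and $v\in I_i$, and write $h=h_i$ and $\rho=\rho_i$. Let $\mathbf b$ be the path of $b$ through period $v-1$. Let $F_0$ be the event that coordinate $i$ does not change in periods $v-h,\dots,v-1$. Let $F_u$ be the event that it changes exactly once in these periods, namely in period $u$. Then $P(F_0)=(1-\rho)^h\ge1/2$, and $F_0$ is independent of the earlier path.

Suppose the type is $i$, the first faulty period is $u\in[v-h,v-1]$, and $F_0$ occurs. Then one member sees $\mathbf b$. The other sees the path $\mathbf b^u$ obtained by reversing coordinate $i$ from period $u$ on. Reversal maps $F_0$ bijectively onto $F_u$ and multiplies probabilities by $\rho/(1-\rho)$. So (3) gives
$$S_{i,u}(v)\ge\tfrac12S(v-h)-P(\mathbf b\in\mathcal E,\,F_0)-\frac{1-\rho}{\rho}P(\mathbf b\in\mathcal E,\,F_u).$$
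The events $F_0,F_{v-h},\dots,F_{v-1}$ are disjoint, and $(1-\rho)/\rho\le2h$. The average over $u$ is therefore at least
$$\tfrac12S(v-h)-2P(\mathbf b\in\mathcal E)=2S(v)-\tfrac32S(v-h),$$
as required.

By Lemma 6, every rule with deadline $n<16B^L$ has
$$\frac{E[C]}{E[T]}-\frac12\ge\frac{\frac12+\gamma Q}{22+1026BQ}\ge\frac{\gamma}{1026B}.$$

On the other hand, run a sound machine of type $L+1$ from a uniform $b$ and never stop. By Chebyshev's inequality its expected cost per period is at most $\frac12+2\gamma L/R^2$. This bounds $w_n/n$ for every $n$, so by Theorem 2,
$$X^*\le\frac12+\frac{2\gamma L}{R^2}\le\frac12+\frac{\gamma}{2052B}.$$
Hence for $n<16B^L$,
$$\lambda_n-X^*\ge\frac{\gamma}{2052B}\ge\frac{\delta}{\sqrt L},$$
where $\delta>0$ depends only on $B$.

Take $B=4^{p+1}$ and $L=\lfloor\delta^2/(2\varepsilon^2)\rfloor$. Then the gap exceeds $\varepsilon$, and $16B^L>D^p\,4^{L-p}$. For small $\varepsilon$, the factor $4^{L-p}$ is at least $\exp(\delta^2/(2\varepsilon^2))$. Q.E.D.

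Thus no bound which is polynomial in $D$ can improve the power $\varepsilon^{-2}$ in Theorem 2(b). We do not know whether the logarithmic factors there are needed.
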